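# Tight Limits for Active Multi-distribution Learning under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In active multi-distribution learning, a learner queries labels from $k$ distributions and must return a classifier whose worst error is within $\varepsilon$ of the optimal value $\nu$. Zhang and Zhou (2025) showed that the label complexity can be nearly independent of $k$ when there is almost no noise, while their bound for general noise contains a term $k\nu/\varepsilon^2$. They left the intermediate noise models open.

We determine how far their bounds can be improved when the distributions share a Bayes classifier and satisfy Tsybakov's condition with exponent $\alpha\in(0,1)$. For every class with star number $2\le\mathfrak s\le k$, every learner, proper or not, needs
$$\Omega\Big(\min\big\{\mathfrak s^{\alpha}k^{1-\alpha}\varepsilon^{2\alpha-2},\ \mathfrak s\,\varepsilon^{(2\alpha-2)/\alpha}\big\}\Big)$$
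labels, and we give an algorithm that matches this up to logarithmic factors. The price of $k$ distributions is therefore a fractional power of $k$. We also find the minimax rate for larger star numbers and the optimal exponent of the maximum disagreement coefficient. Without the margin condition, a shared Bayes classifier reduces $k\nu/\varepsilon^2$ to $k\nu^2/\varepsilon^2$, and no further.

## 1 Introduction

Multi-distribution learning (MDL) asks for one classifier that is accurate on each of $k$ distributions (Blum et al., 2017). In its active version, unlabeled data is free and only labels are counted. For a class of VC dimension $d$ and star number $\mathfrak s$, Zhang and Zhou (2025) proved the following upper bounds, where $\theta_{\max}$ is the largest disagreement coefficient of the $k$ distributions:

- $\widetilde O(\mathfrak s)$ when $\varepsilon\ge100(d+k)\nu$;
- $\widetilde O(\theta_{\max}(d+k))$ when $\varepsilon\ge100\nu$;
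- $\widetilde O\big(\theta_{\max}(d+k)(1+\nu^2/\varepsilon^2)+k\nu/\varepsilon^2\big)$ otherwise.

Once $\nu$ is a constant, the last bound gives no saving over passive learning. For a single distribution, the usual remedy is a margin condition (Tsybakov, 2004), under which Hanneke and Yang (2015) found the minimax label complexity. Zhang and Zhou propose these noise models as a direction for active MDL.

The answer was unknown even for thresholds on the line, as Table 1 shows.

| Method | Labels |
|---|---|
| Agnostic bound of Zhang and Zhou, constant $\nu$ | $\widetilde O(k/\varepsilon^2)$ |
| Hanneke–Yang on the average distribution, target $\varepsilon/k$ | $\widetilde O(k/\varepsilon)$ |
| Single-distribution lower bound | $\Omega(1/\varepsilon)$ |
| This paper | $\widetilde\Theta(\min\{\sqrt k/\varepsilon,\ 1/\varepsilon^2\})$ |

*Table 1: Thresholds with a shared Bayes classifier and Tsybakov exponent $\alpha=1/2$.*

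This leads to the following question.

> *How far can a margin condition improve the label complexity of active MDL? In particular, which dependence on $k$ and $\theta_{\max}$ is unavoidable?*

### 1.1 Our Contributions

1. We prove a distribution-free lower bound for every class with $\mathfrak s\ge2$ (Section 5.1). It shows that the $k$-free guarantee of Zhang and Zhou fails for every $\alpha<1$. Our algorithm (Section 4) matches it for every such class if $k\ge d$ or $\alpha\le1/2$. In the remaining case the algorithm is optimal in the worst case over classes.

2. We determine the optimal exponent of $\theta_{\max}(\varepsilon)$ (Sections 4 and 5.2). It is always below one, and it changes form at $\alpha=1/2$ and $\alpha=2/3$.

3. Assuming only a shared Bayes classifier, we show that $\widetilde O(\mathfrak s)$ labels suffice when $\varepsilon\ge8\nu$. When $\varepsilon\le\nu/16$, the optimal $k$-dependent term is $k\nu^2/\varepsilon^2$ (Section 6).

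All lower bounds allow improper learners and randomized classifiers. Table 2 lists the rates. At $\alpha=1$ its expressions reduce to the first two bounds of Zhang and Zhou, capped at the passive rate.

| Setting | Minimax label complexity |
|---|---|
| Distribution-free, $\mathfrak s\le K$ | $\min\{\mathfrak s^\alpha K^{1-\alpha}\varepsilon^{2\alpha-2},\ \mathfrak s\,\varepsilon^{(2\alpha-2)/\alpha}\}$ |
| Distribution-free, $\mathfrak s\ge K$ | $K\varepsilon^{2\alpha-2}\min\{\mathfrak s/K,1/\varepsilon\}^{(2\alpha-1)_+}$ |
| Distribution-dependent, $\alpha\le\frac12$ | $K\varepsilon^{2\alpha-2}$ |
| Distribution-dependent, $\frac12\le\alpha\le\frac23$ | $K\min\{\theta_{\max}^{2(1-\alpha)(2\alpha-1)/\alpha}\varepsilon^{2\alpha-2},\ 1/\varepsilon\}$ |
| Distribution-dependent, $\alpha\ge\frac23$ | $K\min\{\theta_{\max}^{2\alpha-1}\varepsilon^{2\alpha-2},\ 1/\varepsilon\}$ |

*Table 2: Worst-case rates up to logarithmic factors, with $K=d+k$. The distribution-dependent lower bounds assume $d\ge20\log(1/\varepsilon)$.*

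## 2 Related Work

**Multi-Distribution Learning.** Passive MDL needs $\widetilde\Theta((d+k)/\varepsilon)$ samples in the realizable case (Blum et al., 2017) and $\widetilde\Theta((d+k)/\varepsilon^2)$ in the agnostic case (Zhang et al., 2024; Peng, 2024). The active problem was studied by Rittler and Chaudhuri (2023) and by Zhang and Zhou (2025).

Hanashiro et al. (2026) consider passive MDL with a shared Bayes classifier and bounded noise. They prove a lower bound of order $k\min\{1/\varepsilon^2,d/\varepsilon\}$, which our upper bounds show active learners can avoid. Hanneke and Kpotufe (2022) hide informative tasks among noisy ones to rule out adaptation in passive multitask learning. Our first lower bound uses a related idea.

**Active Learning.** Castro and Nowak (2008) proved minimax bounds under Tsybakov noise for thresholds and smooth boundaries. Disagreement-based bounds are linear in the disagreement coefficient at radius of order $\varepsilon^\alpha$ (Hanneke, 2014). In the agnostic setting, Hanneke (2025) removed the coefficient from the leading term.

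The closest work to ours is Hanneke and Yang (2015), whose rates are the case $k=1$ of our distribution-free results. We use their truncated form of the repeated-query test of Kääriäinen (2006), and their idea of spending effort according to the margin. We shrink the disagreement region by the compression argument of Wiener et al. (2015). Shrinking this region first and then calling a passive MDL learner follows Zhang and Zhou. One step of our second lower bound adapts the direct product argument of Drucker (2012).

## 3 Problem Definition and Notations

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension $d\ge1$. An instance consists of distributions $D_1,\dots,D_k$ on $\mathcal X\times\{-1,1\}$ with marginals $\mu_i$. Let $L_i(f)$ be the error of $f$ on $D_i$, averaged over the randomness of $f$ if it is randomized. Put $L=\max_iL_i$, $\nu=\min_{h\in\mathcal H}L(h)$ and $K=d+k$.

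Every call to the oracle $\mathcal O_i(x)$ returns an independent label from $D_i(\cdot\mid x)$, and a point may be queried repeatedly. We treat the marginals as known, as do the algorithms of Zhang and Zhou, which evaluate disagreement probabilities exactly. A learner *succeeds* if its output satisfies $L(\hat f)\le\nu+\varepsilon$. The *label complexity* of a family of instances is the least $n$ such that some learner with at most $n$ queries succeeds on each instance with probability at least $0.9$.

Let $\eta_i(x)=\mathbb E_{D_i}[y\mid x]$, and call $\gamma_i(x)=|\eta_i(x)|$ the *margin*.

**Assumption 1 (shared Bayes classifier).** Some $h^*\in\mathcal H$ satisfies $h^*\eta_i\ge0$, $\mu_i$-almost everywhere, for every $i$.

Under this assumption $\nu=L(h^*)$, and
$$L_i(h^*)=\frac{1-\mathbb E_{\mu_i}\gamma_i}{2},\qquad \mathcal E_i(f):=L_i(f)-L_i(h^*)=\mathbb E_{\mu_i}\big[\gamma_i(x)\Pr(f(x)\ne h^*(x))\big].\tag{1}$$

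Fix $\alpha\in(0,1)$ and $a\ge4$, and let $\beta=\alpha/(1-\alpha)$.

**Assumption 2 (Tsybakov noise).** For all $i$ and $u\ge0$, $\mu_i(\gamma_i\le u)\le(au)^\beta$.

Sharing the Bayes classifier matters. For $\nu\le1/4$, the instances behind the $\Omega(k\nu/\varepsilon^2)$ bound of Zhang and Zhou for proper learners already have all margins above $1/2$.

Let $\rho_i(f,f')=\mu_i(f\ne f')$, and let $\mathrm{DIS}(V)$ be the set of points on which members of $V$ disagree. Define
$$\theta_{\max}(\varepsilon)=\max_i\sup_{r\ge\varepsilon}\frac{\mu_i\big(\mathrm{DIS}(\{h\in\mathcal H:\rho_i(h,h^*)\le r\})\big)}{r}.$$
A *star set* with center $h_0\in\mathcal H$ is a set $S$ such that, for each $x\in S$, some hypothesis differs from $h_0$ at $x$ and nowhere else in $S$. The star number $\mathfrak s$ is the supremum of $|S|$ over all star sets and centers. It satisfies $\mathfrak s\ge d$.

Constants may depend on $\alpha$ and $a$, and $\varepsilon$ is below a small such constant. The notation $\widetilde O,\widetilde\Omega$ hides powers of the logarithms of $d$, $k$, $1/\varepsilon$ and the displayed quantity. We write $\log$ for $\log_2$. The rates in Table 2 are
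$$F(s,K)=\begin{cases}\min\{s^\alpha K^{1-\alpha}\varepsilon^{2\alpha-2},\ s\,\varepsilon^{-2/\beta}\},&s\le K,\\[2pt] K\varepsilon^{2\alpha-2}\min\{s/K,1/\varepsilon\}^{(2\alpha-1)_+},&s\ge K,\end{cases}$$
and, for $\vartheta\ge1$,
$$G(\vartheta,K)=K\varepsilon^{2\alpha-2}M^{(2\alpha-1)_+},\qquad M=\min\{\vartheta^{\max(1,2/\beta)},\,1/\varepsilon\}.$$

## 4 Active MDL Algorithms under Tsybakov Noise

Our algorithms use a test $\mathrm{SIGN}(i,x,u)$. It queries $\mathcal O_i(x)$ until it has either identified $h^*(x)$ or concluded that the margin is below $u$.

**Algorithm 1** (distribution-free, with parameters $\xi,u,u_0$).

1. Set $V=\mathcal H$. Repeat $\lceil\log(200k/\xi)\rceil$ times:
   - Let $R=\mathrm{DIS}(V)$ and $I=\{i:\mu_i(R)>\xi\}$. If $I$ is empty, go to step 2.
   - Draw $i\in I$ with probability proportional to $\mu_i(R)$, draw $x\sim\mu_i(\cdot\mid R)$, and call $\mathrm{SIGN}(i,x,u)$. Continue until $2\mathfrak s$ calls have returned a label.
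   - Delete from $V$ the hypotheses inconsistent with these labels.
2. Outside $\mathrm{DIS}(V)$, predict as $V$ does. If $\xi\le\varepsilon$, predict arbitrarily inside. Otherwise run a realizable passive MDL learner inside. Label each of its examples by $\mathrm{SIGN}$ with a fresh threshold $\max\{u_0,\mathrm{Unif}[0,1]\}$, replacing unresolved examples by a dummy.

Step 1 has no polynomial dependence on $k$, because a label obtained from one distribution is valid for all. In step 2, the random threshold keeps a point of margin $\gamma\ge u_0$ with probability at least $\gamma$. By (1), this converts excess error into ordinary error in a noiseless problem.

**Theorem 1.** *Under Assumptions 1 and 2, for every class $\mathcal H$:*

1. *the label complexity is $\widetilde O(F(\mathfrak s,d+k))$;*
2. *over instances with $\theta_{\max}(\varepsilon)\le\vartheta$, it is $\widetilde O(G(\vartheta,d+k))$.*

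*In both cases the output is deterministic and meets the stronger goal $\max_i\mathcal E_i(\hat f)\le\varepsilon$.*

The proof is in Appendix A. For part 2, step 1 is replaced by rounds that halve the radius of $V$.

## 5 Lower Bounds

### 5.1 Lower Bound in the Distribution-free Setting

**Theorem 2.** *For every $k\ge1$ and every class $\mathcal H$ with $\mathfrak s\ge2$, the label complexity under Assumptions 1 and 2 is*
$$\Omega\big(F(\mathfrak s,k)+d\,\varepsilon^{2\alpha-2}\big).$$
*This is $\Omega(F(\mathfrak s,d+k))$ if $k\ge d$ or $\alpha\le1/2$. In all cases, some class with VC dimension at most $d$ and star number at most $\mathfrak s$ has label complexity $\Omega(F(\mathfrak s,d+k))$.*

The fractional power of $k$ has a simple origin. Suppose $m$ distributions share a point whose Bayes label is unknown. One of them has margin $g\sqrt m$ there, large enough that a mistake is costly. The others have margin $g$, the least that Assumption 2 permits.

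The learner can read the label from a weak oracle, at cost $1/g^2$. It can also search the $m$ oracles for the strong one, at cost $1/(mg^2)$ each. The two costs are equal, and we show that no adaptive strategy is cheaper.

We also adjust the noise in the agreement region, as in the agnostic lower bound of Zhang and Zhou. This makes the Bayes errors equal, so that a randomized prediction cannot help. The proof is in Appendix B.

### 5.2 Lower Bound in the Distribution-dependent Setting

**Theorem 3.** *Let $k\ge1$ and $d\ge20\log(1/\varepsilon)$, and let $\vartheta$ exceed a sufficiently large constant. There is a class of VC dimension at most $d$ for which the instances satisfying Assumptions 1 and 2 and $\theta_{\max}(\varepsilon)\le\vartheta$ have label complexity $\widetilde\Omega(G(\vartheta,d+k))$.*

The basic task is to find one positive point among $N$, which costs $N^{2\alpha-1}\varepsilon^{2\alpha-2}$ labels. By itself this task has disagreement coefficient about $N$. We add a region on half of which any two hypotheses disagree, and whose labels are too noisy to help. The coefficient is then at most $4N^{\beta/2}$, which is of smaller order than $N$ exactly when $\alpha<2/3$. The proof is also in Appendix B.

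## 6 Active MDL without a Margin Condition

The same tools give bounds in terms of the optimal error.

**Theorem 4.** *Let $\mathfrak s\ge2$, and consider the instances satisfying Assumption 1 with $\nu\le\nu_0\le1/2$. Their label complexity is:*

1. *$\widetilde O(\mathfrak s)$ if $\varepsilon\ge8\nu_0$;*
2. *$\widetilde O(\mathfrak s+(d+k)\nu_0^2/\varepsilon^2)$ in general;*
3. *at least $k\nu_0^2/(320\varepsilon^2)$ if $\varepsilon\le\nu_0/16$.*

Thus, with a shared Bayes classifier, the factor $100(d+k)$ in the condition of Zhang and Zhou can be lowered to $8$, but not to $1/16$. Their term $k\nu/\varepsilon^2$ improves by exactly one factor of $\nu$. The proof is in Appendix C.

## 7 Conclusion

We found the minimax label complexity of active MDL under Tsybakov noise with a shared Bayes classifier, up to logarithmic factors. For small star numbers it grows as $k^{1-\alpha}$ until it saturates.

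Our algorithms are improper and use the noise parameters, and we have not addressed their running time. Theorem 3 leaves open the exponent of $\theta_{\max}$ for constant $d$. When $k<d$ and $\alpha>1/2$, our distribution-free bounds match only in the worst case over classes. Hanneke and Yang show that for $k=1$ this gap cannot be closed using $d$ and $\mathfrak s$ alone.

## A Deferred Materials for Section 4

Assumption 1 is in force throughout. We use the following result.

**Fact** (Blum et al., 2017). *Suppose $k$ distributions are labeled by one hypothesis from a class of VC dimension $d$. Then $\frac{d+k}{\zeta}\,\mathrm{polylog}(\frac{dk}{\zeta\delta})$ adaptively allocated samples suffice to find, with probability $1-\delta$, a deterministic classifier with error at most $\zeta$ on each.*

### A.1 The Sign Test

For $u\in(0,1]$, the test $\mathrm{SIGN}(i,x,u)$ has stages $j=0,\dots,\lceil\log(1/u)\rceil$. Stage $j$ averages $\lceil32\ell4^j\rceil$ fresh labels, where $\ell$ is set below. If the average exceeds $2^{-j-1}$ in absolute value, the test returns its sign. If no stage does, the test returns nothing.

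Imagine the labels of all stages drawn in advance. A call is *accurate* if every stage-$j$ average is within $2^{-j-2}$ of $\eta_i(x)$. By Hoeffding's inequality, each stage violates this with probability at most $2e^{-\ell}$.

An accurate call stops no later than the first stage with $2^{-j}\le\max\{\gamma_i(x),u\}$. It has three properties:

- any label it returns equals $h^*(x)$;
- it returns a label whenever $\gamma_i(x)\ge u$;
- it uses $O(\ell/\max\{\gamma_i(x),u\}^2)$ queries.

We analyze an idealized run in which each inaccurate call returns $h^*(x)$ at no cost, so the three properties always hold. The real and idealized runs coincide until the first inaccurate call. The expected number of calls and all values of $1/u$ are polynomial in the parameters. Hence a logarithmic $\ell$ makes the two runs differ with probability at most $0.01$.

### A.2 Auxiliary Lemmas

**Lemma 5.** *Let $\varepsilon\le\xi<1$, and suppose $\mu_i(\gamma_i<u)\le\xi/2$ for all $i$. Step 1 of Algorithm 1 keeps $h^*\in V$ and uses $\widetilde O(\mathfrak s/u^2)$ queries in expectation. With probability $0.99$ it ends with $\max_i\mu_i(\mathrm{DIS}(V))\le\xi$.*

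*Proof.* Returned labels are correct, so $h^*$ is never deleted. Let $q_i(x)$ be the probability that $\mathrm{SIGN}(i,x,u)$ returns a label, and let $\mu_i'$ have density $q_i$ with respect to $\mu_i$. For $i\in I$,
$$\mu_i'(R)\ge\mu_i(R)-\xi/2\ge\mu_i(R)/2>\xi/2.$$
So each call returns a label with probability at least $1/2$. A round makes at most $4\mathfrak s$ calls in expectation, which gives the query bound.

Let $\Psi=\sum_{i\in I}\mu_i'(R)$. The labeled points of a round are independent draws from $\pi=\Psi^{-1}\sum_{i\in I}\mu_i'|_R$.

Among $2\mathfrak s+1$ draws from $\pi$, consider those at which some hypothesis differs from $h^*$ while agreeing with it on all the other draws. They form a star set, so there are at most $\mathfrak s$ of them. By symmetry, the new disagreement region $R'$ satisfies $\mathbb E\,\pi(R')\le\mathfrak s/(2\mathfrak s+1)<1/2$.

Both $I$ and $R$ only shrink, so each round at least halves $\Psi$ in expectation. Initially $\Psi\le k$, so at the end $\mathbb E\Psi\le\xi/200$. Since $\Psi>\xi/2$ whenever $I$ is nonempty, Markov's inequality finishes the proof. ∎

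**Lemma 6.** *Suppose $h^*\in V$ and $\mu_i(\mathrm{DIS}(V))\le\xi$ for all $i$. Each of the following can be done with failure probability at most $1/(100\log(4/\varepsilon))$.*

*(a) Find $f$ with $\max_i\mathcal E_i(f)\le\varepsilon$, using $\widetilde O(KA)$ queries in expectation. We may take $A=0$ if $\xi\le\varepsilon$, and $A=\xi^2/\varepsilon^2$ in general. Under Assumption 2 we may also take $A=\varepsilon^{2\alpha-2}$ if $\beta\le1$, and $A=\xi^{1-1/\beta}/\varepsilon$ if $\beta\ge1$.*

*(b) Under Assumption 2, for $r\in[\varepsilon/2,1]$, find $f$ with $\max_i\rho_i(f,h^*)\le r$, using $\widetilde O(KB)$ queries in expectation. Here $B=r^{-2/\beta}$ if $\beta\le2$, and $B=\xi^{1-2/\beta}/r$ if $\beta\ge2$.*

*Proof.* Let $R=\mathrm{DIS}(V)$. Outside $R$ we predict as $V$ does, which agrees with $h^*$. This settles (a) when $\xi\le\varepsilon$.

Add a dummy point that every hypothesis labels $+1$. Given a random threshold $U$, define $\widetilde D_i$ as follows. Draw $x\sim\mu_i$ and an independent $U$. If $x\in R$ and $\mathrm{SIGN}(i,x,U)$ returns $y$, output $(x,y)$. Otherwise output the dummy with label $+1$.

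These distributions are labeled by $h^*$. By the Fact, $\widetilde O(K/\zeta)$ draws give an $f$ such that, for all $i$,
$$\mathbb E_{\mu_i}\big[\mathbf 1\{x\in R,\ f(x)\ne h^*(x)\}\Pr(U\le\gamma_i(x))\big]\le\zeta.\tag{2}$$

Under Assumption 2, splitting the margins into dyadic ranges gives, for $q\in\{1,2\}$,
$$\mathbb E_{\mu_i}\frac{\mathbf 1_R}{\max\{\gamma_i,u_0\}^q}\le\widetilde O(1)\max_{u_0\le u\le1}\frac{\min\{\xi,u^\beta\}}{u^q}\le\begin{cases}\widetilde O(u_0^{\beta-q}),&\beta\le q,\\ \widetilde O(\xi^{1-q/\beta}),&\beta\ge q.\end{cases}\tag{3}$$
The second case uses $\min\{\xi,u^\beta\}\le\xi^{1-q/\beta}u^q$.

(a) Take $U=\max\{u_0,\mathrm{Unif}[0,1]\}$ and $\zeta=\varepsilon/2$. Then $\Pr(U\le\gamma)=\gamma$ for $\gamma\ge u_0$. By (1) and (2),
$$\mathcal E_i(f)\le\varepsilon/2+u_0\,\mu_i(R\cap\{\gamma_i<u_0\}).$$
With $v=\max\{\gamma_i(x),u_0\}$, the expected cost at $x\in R$ is $O(\ell)\int_0^1\max\{v,y\}^{-2}\,dy=O(\ell/v)$.

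The choice $u_0=\varepsilon/(2\xi)$ gives excess error at most $\varepsilon$ and cost $\widetilde O(K\xi^2/\varepsilon^2)$. Under Assumption 2, the choice $u_0=a^{-\alpha}(\varepsilon/2)^{1-\alpha}$ also gives excess error at most $\varepsilon$, because $u_0(au_0)^\beta=\varepsilon/2$. Its cost follows from (3) with $q=1$.

(b) Take $U\equiv u_0=(r/2)^{1/\beta}/a$ and $\zeta=r/2$. Points with margin below $u_0$ have mass at most $r/2$, so (2) gives $\rho_i(f,h^*)\le r$. The cost follows from (3) with $q=2$. ∎

### A.3 Proof of Theorem 1

**Part 1.** With $u=(\xi/2)^{1/\beta}/a$, Lemma 5 costs $\widetilde O(\mathfrak s\,\xi^{-2/\beta})$. We follow it with Lemma 6(a). There are three cases.

- Suppose $\mathfrak s\le K$. Take $\xi=\max\{\varepsilon,(\mathfrak s\varepsilon^2/K)^{\alpha/2}\}$, so that $\mathfrak s\,\xi^{-2/\beta}=F(\mathfrak s,K)$. The second step is free if $\xi=\varepsilon$. Otherwise $K\xi^2/\varepsilon^2=F(\mathfrak s,K)$.
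- Suppose $K<\mathfrak s<K/\varepsilon$ and $\beta>1$. Take $\xi=(\mathfrak s\varepsilon/K)^\alpha$. Then both $\mathfrak s\,\xi^{-2/\beta}$ and $K\xi^{1-1/\beta}/\varepsilon$ equal $F(\mathfrak s,K)$.
- Otherwise skip step 1 and take $\xi=1$. The cost is $\widetilde O(K\varepsilon^{2\alpha-2})$ if $\beta\le1$, and $\widetilde O(K/\varepsilon)$ if $\beta>1$.

**Part 2.** If $\beta\le1$ or $M=1/\varepsilon$, use Lemma 6(a) with $V=\mathcal H$ and $\xi=1$.

Otherwise put $\xi_*=(M\varepsilon)^\alpha<1$ and $r_*=\xi_*/\vartheta$. Since $\vartheta\le M$ and $\xi_*\ge M\varepsilon$, we have $r_*\ge\varepsilon$. Let $V_0=\mathcal H$ and $r_n=2^{-n}$. For $n=1,2,\dots$, apply Lemma 6(b) to $V_{n-1}$ with target $r_n$, obtaining $f_n$, and set
$$V_n=\{h\in\mathcal H:\max_i\rho_i(h,f_n)\le r_n\}.$$
Stop at the first $n$ with $r_n\le r_*$.

Unless a call has failed, $V_n$ contains $h^*$ and lies within distance $2r_n\ge\varepsilon$ of it. Hence $\mu_i(\mathrm{DIS}(V_n))\le2\vartheta r_n$, which also holds trivially for $n=0$. Each round costs
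$$\widetilde O\big(K\vartheta^{(1-2/\beta)_+}r_*^{-2/\beta}\big)=\widetilde O\big(KM\xi_*^{-2/\beta}\big)=\widetilde O(G(\vartheta,K)).$$
Finally apply Lemma 6(a) with $\xi=2\xi_*$. This costs $\widetilde O(K\xi_*^{1-1/\beta}/\varepsilon)=\widetilde O(G(\vartheta,K))$.

**Failure probability.** In both parts, halt if the number of queries reaches $100$ times the bound on its expectation. Lemma 6 is used at most $\log(4/\varepsilon)$ times. An inaccurate test, a failure in Lemma 5, a failure in Lemma 6, and halting before any such failure each have probability at most $0.01$. ∎

## B Deferred Materials for Section 5

All instances within one family below have the same marginals. A query to $\mathcal O_i$ outside the support of $\mu_i$ returns a fair coin.

The KL divergence from a random sign with mean $u$ to one with mean $v$ is at most their $\chi^2$-divergence:
$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{1-v^2},\qquad\text{so}\qquad \mathrm{kl}(u,v)\le\tfrac{16}{3}g^2\ \text{ if }|u|,|v|\le g\le\tfrac12.\tag{4}$$
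The divergence between two transcript laws is the sum of the per-query divergences, weighted by expected query counts under the first law (Lattimore and Szepesvári, 2020, Lemma 15.1). We also use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### B.1 Hiding an Informative Distribution

**Lemma 7.** *Let $s,m,t$ be positive integers with $s<\mathfrak s$. Suppose that either $t=1$ and $sm\le k$, or $m=1$ and $s=tk$. Let $0\le g\le\Gamma\le1/4$ with $\Gamma>0$, and suppose $\xi:=4t\varepsilon/\Gamma\le1/2$. Then there is a family of instances satisfying Assumption 1 such that:*

1. *$\nu\le\xi$, all margins are at least $g$, and $\mu_i(\gamma_i<1/4)\le\xi$ for all $i$;*
2. *the label complexity is at least $\dfrac{sm}{20(\Gamma^2+mg^2)}$.*

*Proof.* **Construction.** Take a star set $\{x_0,\dots,x_s\}$ with center $h_0$. For $j\ge1$, let $h_j$ differ from $h_0$ on this set only at $x_j$.

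Choose a set $E$ of $sm$ pairs $(i,j)\in[k]\times[s]$ in which each $j$ occurs $m$ times and each $i$ occurs either $t$ times or not at all. The hypotheses on $s,m,t$ permit this. An unused distribution is a point mass on $(x_0,h_0(x_0))$. A used distribution $i$ puts mass $p=4\varepsilon/\Gamma$ on each $x_j$ with $(i,j)\in E$, and mass $1-tp=1-\xi$ on $x_0$.

In the *reference instance* the Bayes classifier is $h_0$. Each used distribution has margin $1-\xi$ at $x_0$ and margin $g$ at its other points.

For $(i,j)\in E$ and $h\in\{h_0,h_j\}$, the instance $\mathcal D_{i,j,h}$ has Bayes classifier $h$ in every distribution. Its margins are the reference margins, with two changes in $D_i$:

- the margin at $x_j$ rises to $\Gamma$;
- the margin at $x_0$ falls by $\Delta=p(\Gamma-g)/(1-\xi)\le2p\Gamma\le1/4$.

The margin at $x_0$ stays at least $1/4$. The two changes preserve the mean margin $\xi g+(1-\xi)^2\ge1-2\xi$. By (1), all used distributions therefore have the same Bayes error $\nu\le\xi$. This proves item 1.

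**Separation.** Success on $\mathcal D_{i,j,h}$ implies $\mathcal E_i(\hat f)\le\varepsilon$, because $L_i(h)=\nu$. Since $p\Gamma=4\varepsilon$, the classifier $\hat f$ must then predict $h(x_j)$ with probability at least $3/4$. So no output succeeds for both choices of $h$.

Fix a successful learner with $n$ queries. Its transcript laws for the two choices of $h$ are at total variation distance at least $0.8$. One of them, say $P_{ij}$, is at distance at least $0.4$ from the reference law $P_0$. Hence $\mathrm{KL}(P_0\|P_{ij})\ge0.32$.

**Information.** Let $n_{ij}$ be the expected number of calls to $\mathcal O_i(x_j)$ under $P_0$. The changed margin $v=1-\xi-\Delta$ at $x_0$ satisfies $1-v^2\ge\xi$. By (4),
$$0.32\le\frac{16}3\Gamma^2n_{ij}+\frac{16}3g^2\sum_{i':(i',j)\in E}n_{i'j}+\frac{\Delta^2}{\xi}\,n_{i0}.$$
Sum this over $E$. Each $n_{ij}$ with $(i,j)\in E$ receives the coefficient $\frac{16}3(\Gamma^2+mg^2)$. Each $n_{i0}$ receives at most $t\Delta^2/\xi\le4p\Gamma^2\le2\Gamma^2$. Therefore $0.32\,sm\le\frac{16}3(\Gamma^2+mg^2)\,n$, which gives item 2. ∎

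### B.2 Hiding Many Positive Points

Let $2\le N\le c/\varepsilon$, where the constant $c\le1$ is small enough that
$$g:=(32N\varepsilon)^{1-\alpha}\le1/2.$$
Put $\tau=g/\sqrt N$. For $m\ge1$ and a code $\mathcal C\subseteq[N]^m$, the *block construction* has three kinds of points:

- the *candidates* $(b,j)\in[m]\times[N]$, with margin $g$ and total mass $\xi=g^\beta/4$, spread uniformly;
- optionally, one *tag* for each subset $S\subseteq\mathcal C$, with margin $\tau$ and total mass $r=\tau^\beta/4$, spread uniformly;
- one point of margin $1$ carrying the remaining mass.

For $w\in\mathcal C$, let $h_w$ equal $+1$ exactly on the candidates $(b,w_b)$ and the tags $S\ni w$. Let $D^w$ have the stated marginal and margins, with Bayes classifier $h_w$. Assumption 2 holds because $r\le\tau^\beta$ and $\xi+r\le g^\beta$.

A mistake on one candidate costs excess error
$$\frac{g\xi}{mN}=\frac{8\varepsilon}{m}.\tag{5}$$

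**Lemma 8.** *Suppose $m\ge20$ and $|\mathcal C|\ge e^{-m/200}N^m$. With or without tags, the instances $(D^w,\dots,D^w)$, $w\in\mathcal C$, have label complexity at least*
$$\frac{mN}{2400g^2}=\Omega\big(mN^{2\alpha-1}\varepsilon^{2\alpha-2}\big).$$

*Proof.* Fix a learner with $n\le mN/(2400g^2)$ queries. Let $\hat w_b$ maximize $\Pr(\hat f(b,j)=+1)$ over $j$. If $\hat w_b\ne w_b$, the mistake probabilities at $(b,w_b)$ and $(b,\hat w_b)$ sum to at least one. By (5), success implies the event $\mathcal S$ that $\hat w_b=w_b$ in at least $7m/8$ blocks.

Let $P$ be the joint law of $w$ and the transcript when $w$ is uniform on $\mathcal C$. Let $Q$ be the joint law when $w$ is uniform on $[N]^m$, candidates are labeled according to $w$ as before, and tags return fair coins. We first bound $Q(\mathcal S)$.

**One block.** Let $T=\lfloor N/(300g^2)\rfloor$, and consider guessing a uniform $w_b$ with at most $T$ queries to block $b$. Compare with the reference in which all $N$ means are $-g$. By (4), the divergence from the reference, averaged over $w_b$, is at most $16g^2T/(3N)$. Pinsker's and Jensen's inequalities bound the success probability by
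$$\frac1N+\sqrt{\frac{8g^2T}{3N}}\le0.6.$$

**All blocks.** Under $Q$, the posterior of $w$ is a product, and its $b$th factor depends only on the answers in block $b$. Suppose block $b$ has received $n_b$ queries. Given the first $\min\{n_b,T\}$ of them and their answers, let $W_b$ be the optimal probability of guessing $w_b$ with $(T-n_b)_+$ further queries. Initially $W_b\le0.6$.

A query changes at most one $W_b$. By optimality, it does not increase that value in conditional expectation. Hence $\prod_b(1+W_b)$ is a supermartingale.

Let $X$ count the blocks that receive at most $T$ queries in total and are guessed correctly. Given the final transcript and output, these guesses are correct independently, each with probability at most $W_b$. Thus $\mathbb E_Q2^X\le1.6^m$.

At most $m/8$ blocks receive more than $T$ queries, so $\mathcal S$ implies $X\ge3m/4$. By Markov's inequality,
$$Q(\mathcal S)\le(1.6\cdot2^{-3/4})^m\le e^{-m/21}.$$

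**Change of measure.** By the chain rule and (4),
$$\mathrm{KL}(P\|Q)\le\frac m{200}+n\tau^2\le\frac{13m}{2400}.$$
Data processing gives $P(\mathcal S)\ln(1/Q(\mathcal S))\le\mathrm{KL}(P\|Q)+\ln2$. Therefore
$$P(\mathcal S)\le21\Big(\frac{13}{2400}+\frac{\ln2}{20}\Big)<0.9,$$
and the learner fails the requirement for some $w\in\mathcal C$. ∎

### B.3 Proof of Theorem 2

**The term $F(\mathfrak s,k)$.** In Lemma 7, take
$$g=(4t\varepsilon/\sqrt m)^{1-\alpha},\qquad\Gamma=g\sqrt m=(4t\varepsilon m^{\beta/2})^{1-\alpha}.$$
Then $\xi=g^\beta$. There is a constant $c'>0$ such that $\Gamma\le1/4$ and $\xi\le1/2$ whenever $t\varepsilon m^{\beta/2}\le c'$.

Assumption 2 follows from item 1 of the lemma. Indeed, $\mu_i(\gamma_i\le u)$ is zero for $u<g$ and at most $g^\beta$ for $g\le u<1/4$, while $(au)^\beta\ge1$ for $u\ge1/4$. Item 2 gives the lower bound
$$\frac{s}{40g^2}=\Omega\Big(s\,\big(m/(t\varepsilon)^2\big)^{1-\alpha}\Big).\tag{6}$$

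If $\mathfrak s\le k$, take $s=\mathfrak s-1$, $t=1$ and $m=\min\{\lfloor k/s\rfloor,\lfloor(c'/\varepsilon)^{2/\beta}\rfloor\}$. Since $(2+2/\beta)(1-\alpha)=2/\beta$, the bound (6) is $\Omega(F(\mathfrak s,k))$.

If $\mathfrak s>k$, take $m=1$ and $s=tk$. Use $t=1$ for $\alpha\le1/2$, and $t=\min\{\lfloor(\mathfrak s-1)/k\rfloor,\lfloor c'/\varepsilon\rfloor\}$ otherwise. Then (6) is $\Omega(kt^{2\alpha-1}\varepsilon^{2\alpha-2})=\Omega(F(\mathfrak s,k))$.

**The term $d\varepsilon^{2\alpha-2}$.** This term and the worst-case example below are single-distribution bounds of the kind proved by Hanneke and Yang. We derive them here so that they cover our model.

If $d\le40$, the term is $O(F(\mathfrak s,k))$. Otherwise apply Lemma 8 without tags, with $N=2$, $m=\lfloor(d-1)/2\rfloor$ and $\mathcal C=[2]^m$. Its $2m+1$ points can be placed in a set shattered by $\mathcal H$.

**Tightness.** As a function of $K$, the rate $F(s,K)$ is continuous and piecewise a power with exponent in $[0,1]$. So $F(\mathfrak s,d+k)\le2F(\mathfrak s,\max\{d,k\})$, which settles $k\ge d$.

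Let $k<d$. If $\alpha\le1/2$ or $\mathfrak s<2d$, then $F(\mathfrak s,d)=O(d\varepsilon^{2\alpha-2})$. If $d<20$, then $F(\mathfrak s,d)\le20F(\mathfrak s,k)$. In these cases $\mathcal H$ itself attains the rate.

Otherwise use Lemma 8 without tags, with $m=d$, $N=\min\{\lfloor\mathfrak s/d\rfloor,\lfloor c/\varepsilon\rfloor\}$ and $\mathcal C=[N]^d$. The class $\{h_w\}$ has VC dimension at most $d$, since no two candidates in a block are both positive. Its star number is at most the number of candidates, $dN\le\mathfrak s$. The resulting bound is $\Omega(F(\mathfrak s,d))$. ∎

### B.4 Proof of Theorem 3

We use the block construction with tags. Let $\lambda=c_0/\log N$, where the absolute constant $c_0\le1$ is small enough that $\lambda\ln(eN/\lambda)\le1/200$ for all $N\ge2$.

**Disagreement coefficient.** Suppose distinct codewords differ in at least $\lambda m$ places, and let $h_0\equiv-1$. Any two members of $\{h_0\}\cup\{h_w:w\in\mathcal C\}$ disagree on candidates of mass at least $\lambda\xi/N$. They also disagree on exactly half of the tags.

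A ball of radius below $\lambda\xi/N+r/2$ therefore contains only its center. Every disagreement region has mass at most $\xi+r\le2\xi$. So at every center the coefficient is at most
$$\min\{2N/\lambda,\ 4N^{\beta/2}\}.\tag{7}$$

If $\alpha\le1/2$, take $N=2$. Otherwise take the largest $N\le c/\varepsilon$ for which (7) is at most $\vartheta$, so that $N=\Omega(M/\log(1/\varepsilon))$. In both cases $N\ge2$ and (7) is at most $\vartheta$, because $\vartheta$ exceeds a large constant.

It remains to give one class with lower bound $\widetilde\Omega(dN/g^2)$ and one with lower bound $\Omega(kN/g^2)$. The larger of these is $\widetilde\Omega(G(\vartheta,d+k))$.

**The term in $d$.** Let $m=\lfloor d/\log N\rfloor\ge20$. A Hamming ball of radius $\lambda m$ in $[N]^m$ has at most $(eN/\lambda)^{\lambda m}\le e^{m/200}$ points. The greedy Gilbert–Varshamov construction thus gives a code of distance at least $\lambda m$ and size at least $e^{-m/200}N^m$.

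The class $\{h_w\}$ has at most $N^m\le2^d$ members, so its VC dimension is at most $d$. Lemma 8 gives the claim.

**The term in $k$.** Take $k$ disjoint copies of the construction with $m=1$ and $\mathcal C=[N]$, and support $D_i$ on copy $i$. The class consists of $h_0\equiv-1$ and the hypotheses $h_{ij}$, which equal $h_j$ on copy $i$ and $-1$ elsewhere.

A shattered set lies within one copy, so the VC dimension is at most $\log(N+1)\le d$. The restriction of the class to each copy is the class analyzed above, so (7) bounds $\theta_{\max}$.

Each member of the class, taken as the Bayes classifier, defines an instance with the stated margins. All $k$ Bayes errors are equal, so success forces excess error at most $\varepsilon$ on every distribution. By (5), no output succeeds for both $h_0$ and $h_{ij}$. For a successful learner, the divergence between the corresponding transcripts is thus at least $2(0.8)^2>1$.

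Under $h_0$, let $n_{ij}$ be the expected number of queries to $\mathcal O_i$ at its candidate $j$, and let $n_i'$ be the expected number at its tags. By (4),
$$1\le\tfrac{16}3\,(g^2n_{ij}+\tau^2n_i').$$
Summing over $(i,j)$ and using $N\tau^2=g^2$ gives $kN\le\frac{16}3g^2n$, as required. ∎

## C Deferred Materials for Section 6

**Proof of Theorem 4.** A point with margin below $1/2$ has noise rate above $1/4$. Hence $\mu_i(\gamma_i<1/2)\le4\nu_0$ for all $i$.

Apply Lemma 5 with $u=1/2$ and $\xi=\max\{8\nu_0,\varepsilon\}$, skipping it if $\xi\ge1$. This costs $\widetilde O(\mathfrak s)$. Then apply Lemma 6(a), which is free if $\varepsilon\ge8\nu_0$ and otherwise costs $\widetilde O(K\nu_0^2/\varepsilon^2)$. Failure probabilities are handled as in Appendix A.3. This proves items 1 and 2.

For item 3, apply Lemma 7 with $s=t=1$, $m=k$, $g=0$ and $\Gamma=4\varepsilon/\nu_0\le1/4$. Then $\xi=\nu_0$, so the instances belong to the family. Their label complexity is at least $k/(20\Gamma^2)=k\nu_0^2/(320\varepsilon^2)$. ∎
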